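# Variable selection for semiparametric regression models: how many rounds of penalization are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterated penalization selects variables by solving a sequence of weighted Lasso or group Lasso problems. Two steps are enough when the number $s$ of nonzero effects is bounded. We determine what $k$ rounds can achieve under the sparse Riesz condition when $s$ diverges. For the usual schemes, the smallest effect must exceed the noise level by a factor of order $s^{1/(2k)}$. Up to a logarithmic factor, this remains true when the tuning parameters are chosen with knowledge of the true model. Adding noise to the response breaks this barrier: a randomly perturbed scheme needs only the factor $s^{1/(3k)}$. In particular, one group Lasso fit followed by a thresholded least squares refit needs the factor $s^{1/3}$ in place of the familiar $s^{1/2}$. We prove that the exponent $1/(3k)$ is optimal among schemes that penalize the covariates not yet selected at comparable levels above the noise. Consequently, selection at the noise level requires order $\log s$ rounds, even for designs whose eigenvalues are arbitrarily close to one.

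**Keywords:** Iterated penalization; Lower bound; Randomization; Semiparametric regression; Variable selection

## 1. Introduction

Semiparametric regression allows some covariates to act linearly and others through unspecified functions. When many covariates are recorded, one first has to decide which of them matter. This is hardest when the signal is spread over many covariates, each with a small effect.

We work with the model

$$Y=\sum_{j=1}^{p_1}\beta_jX_j+\sum_{j=p_1+1}^{p}f_j(X_j)+\varepsilon, \tag{1}$$

in which at most $s$ effects are nonzero. Dai and Ma (2012) expand each $f_j$ in a basis, fit a mixture of the Lasso and the group Lasso, and fit again with weights computed from the first estimate. Their analysis replaces the irrepresentable condition by the sparse Riesz condition (SRC) of Zhang and Huang (2008), and assumes that $s$ is bounded. We ask how much iteration can accomplish once $s$ grows.

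Write $\lambda_0$ for the noise level, which is of order $\sqrt{\log p/n}$ in a parametric model. Many two-step methods descend from the adaptive Lasso (Zou 2006) and the local linear approximation (Zou and Li 2008). They are studied by Meinshausen and Yu (2009), van de Geer et al. (2011) and Fan et al. (2014), and for grouped and additive models by Wei and Huang (2010) and Huang et al. (2010). Under eigenvalue conditions alone, the available guarantees for a Lasso start require effects of order at least $\lambda_0\sqrt s$.

Further rounds are proposed by Bühlmann and Meier (2008) and Candès et al. (2008). The closest work to ours is T. Zhang (2013), who proves that order $\log s$ rounds select effects of order $\lambda_0$. See also Huang and Zhang (2012) and Fan et al. (2018). Suitable solutions of nonconvex penalized problems reach the same level (C.-H. Zhang 2010; see also Loh and Wainwright 2017).

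On the negative side, Su et al. (2017) and Bellec (2018) quantify the damage done by shrinkage in a single fit. Chen et al. (2026) give sample size bounds for variable selection under different models for the generation of the data. We know of no published lower bound on the number of reweighted fits needed for selection under the SRC.

The present article adds three results. First, we show that the trade-off between rounds and effect size implicit in T. Zhang's argument cannot be improved by a better weight function, and that tuning can gain at most a logarithmic factor. Second, we improve that trade-off by a power of $s$ by adding noise of random variance to the response. Third, we show that the improved trade-off is optimal, so that order $\log s$ rounds are necessary at the noise level. Section 2 describes the schemes and Section 3 states the results. Section 4 gives a small example, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

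## 2. Iterated penalized variable selection

As in Dai and Ma (2012), each $f_j$ is taken to lie in the span of $m_j$ known basis functions. Put $m_j=1$ for parametric effects and $m=\max_jm_j$. With $n$ observations, (1) becomes

$$\mathbf Y=\sum_{j=1}^p\mathbf Z_j\beta_j^0+\boldsymbol\varepsilon=\mathbf Z\beta^0+\boldsymbol\varepsilon,$$

where $\mathbf Z_j$ is $n\times m_j$. We normalize so that $\mathbf Z_j^T\mathbf Z_j/n=I$. The Euclidean norm $\|\beta_j^0\|$ is then the empirical $L_2$ norm of the $j$th effect. With $\sigma^2$ the error variance, let

$$S=\{j:\beta_j^0\ne0\},\qquad \tau=\min_{j\in S}\|\beta_j^0\|,\qquad \lambda_0=\frac{4\sigma(\sqrt m+2\sqrt{\log p})}{\sqrt n}.$$

### 2.1. Iterated penalization

A *$k$-round scheme* computes, for $t=1,\dots,k$,

$$\hat\beta^t\in\operatorname*{argmin}_b\Big\{\frac1{2n}\|\mathbf Y^t-\mathbf Zb\|^2+\sum_{j=1}^pw_j^t\|b_j\|\Big\}. \tag{2}$$

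Here $w_j^t\in[0,\infty]$, and $\mathbf Y^t$ is $\mathbf Y$ or a perturbation of it. Covariate $j$ is *selected* in round $t$ if $\hat\beta_j^t\neq0$. It is *new* in round $t$ if it was not selected in any earlier round. The output $\hat S$ may be any subset of the covariates selected at least once. Thresholding, refitting and subset search among these covariates are therefore free.

The weights must be restricted in some way, since otherwise they could encode $S$. Given a floor $\lambda>0$ and an integer $K\ge2$, we require each round to have a *level* $\lambda_t\in[\lambda,\infty]$ such that

- **(W1)** $\lambda_t\le w_j^t\le K\lambda_t$ for every new covariate $j$;
- **(W2)** $\|\mathbf Z_j^T(\mathbf Y^t-\mathbf Z\beta^0)\|/n\le(1-1/K)\lambda_t$ for every $j\in S$.

Thus new covariates receive comparable weights, and the level exceeds the noise. Nothing is required of the weights of covariates selected earlier. All choices may depend on the data, on external randomness and even on $\beta^0$.

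A scheme is *plain* if $\mathbf Y^t=\mathbf Y$ and all new covariates have weight exactly $\lambda_t$. Examples are the adaptive Lasso with a Lasso start, its multi-step version, reweighted $\ell_1$ regression, and the local linear approximation to SCAD or MCP started at zero.

### 2.2. Computational algorithm

Let $\mathrm{GL}(\mathbf y,D,\lambda)$ denote a solution of (2) with response $\mathbf y$, weight $0$ on $D$ and weight $\lambda$ elsewhere. The constant $c_l$ is the lower SRC constant defined in Section 3. The first algorithm is the group version of the method of T. Zhang (2013).

**Algorithm 1 (plain)**

1. Set $D_0=\emptyset$ and $\vartheta=2\lambda_0s^{1/(2k)}/c_l$.
2. For $t=1,\dots,k$, compute $\hat\beta^t=\mathrm{GL}(\mathbf Y,D_{t-1},\lambda_0)$ and set $D_t=\{j:\|\hat\beta_j^t\|>\vartheta\}$.
3. Return $\hat S=D_k$.

**Algorithm 2 (perturbed)**

1. Set $D_0=\emptyset$, $\bar\lambda=\sqrt{k+1}\,\lambda_0$ and $U_0=1$. Draw $U_1,\dots,U_k$ independently and uniformly from $[1/2,1]$.
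2. Given these, generate $\mathbf W_0,\dots,\mathbf W_k\in\mathbb R^n$ independently of $\mathbf Y$. The $n$ vectors $(W_{0i},\dots,W_{ki})$ are independent and centered normal, with covariance
$$\sigma^2\{(k+1)\operatorname{diag}(U_0^{-2},\dots,U_k^{-2})-\mathbf 1\mathbf 1^T\}.$$
3. For $t=1,\dots,k$, compute $\hat\beta^t=\mathrm{GL}(\mathbf Y+\mathbf W_t,D_{t-1},\bar\lambda/U_t)$ and set $D_t=D_{t-1}\cup\{j:\hat\beta_j^t\ne0\}$.
4. Regress $\mathbf Y+\mathbf W_0$ on the covariates in $D_k$ by least squares. Return those whose estimate has norm above $\bar\lambda/c_l$.

The matrix in Step 2 is positive semidefinite by the Cauchy–Schwarz inequality. Creating independent copies of a normal response is a device from selective inference (Tian and Taylor 2018; Rasines and Young 2023). Step 4 follows the screen-and-clean idea of Wasserman and Roeder (2009). Meinshausen and Bühlmann (2010) randomize individual weights, with the different aim of removing false positives. The gain here comes from $U_t$, which changes the penalty level and the noise level in the same random proportion.

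### 2.3. Tuning parameter selection

The lower bounds allow the levels to be chosen by any method, subject to the floor $\lambda$. Fits used only for tuning are not counted as rounds.

For parametric covariates the floor need only exceed $\sigma\sqrt{2\log s/n}$ by a constant factor. This is a mild requirement. Suppose that $p\ge s^3$ and that $p-s$ irrelevant parametric covariates are orthogonal to each other and to the rest. A plain round at a level below $\sigma\sqrt{3\log s/n}$ then brings the number of covariates selected so far to at least order $s^{3/2}/\sqrt{\log s}$, with high probability. A plain scheme that selects only $O(s)$ covariates in total therefore respects such a floor.

## 3. Asymptotic selection property

All bounds hold in finite samples, so $p$, $m$, $s$ and $k$ may vary with $n$. Write $\mathbf Z_A=(\mathbf Z_j,j\in A)$. We use the following assumptions.

- **(A1)** $1\le|S|\le s$.
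- **(A2)** The design is fixed, and the errors are independent $N(0,\sigma^2)$.
- **(A3)** There are constants $0<c_l\le c_u$ such that, with $C=c_u/c_l$, the eigenvalues of $\mathbf Z_A^T\mathbf Z_A/n$ lie in $[c_l,c_u]$ whenever $|A|\le60Cs$.

Assumption (A1) places no bound on the growth of $s$, and (A3) is the SRC with rank proportional to $s$. Random covariates independent of the errors are covered by conditioning.

**Theorem 1.** Let (A1)–(A3) hold.

(i) If $\tau\ge6\lambda_0s^{1/(2k)}/c_l$, then Algorithm 1 satisfies $P(\hat S\ne S)\le2/p$.

(ii) If $\tau\ge5\bar\lambda/c_l$, then Algorithm 2 satisfies

$$P(\hat S\ne S)\le s\Big(\frac{4\bar\lambda}{c_l\tau}\Big)^{3k}+\frac{k+1}{p}.$$

Part (i) is essentially the contraction argument of T. Zhang (2013), and is included for comparison. Part (ii) is new. For fixed $k$ and $c_l$, and $p\to\infty$, it gives selection consistency as soon as $\tau/(\lambda_0s^{1/(3k)})\to\infty$. Algorithm 2 does not use the value of $s$.

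We next show that both exponents are sharp. Say that a run of a scheme *misses* if some $j\in S$ is selected in none of its $k$ rounds. Every possible output is then wrong.

**Theorem 2.** Fix $\delta\in(0,1)$ and an integer $K\ge2$. There is $c=c(\delta,K)\in(0,1)$ with the following property. Let $k\ge1$, $2\le s\le p$, $n\ge ms$ and $\lambda>0$. In each case below there are normalized blocks $\mathbf Z_1,\dots,\mathbf Z_s$, whose joint Gram matrix divided by $n$ has all eigenvalues in $[1-\delta,1+\delta]$, and a nonzero $\beta^0$ supported on them, for which the statement holds. The other blocks are arbitrary, provided that they are orthogonal to these.

(i) *General schemes.* Let $m_1,\dots,m_s$ be arbitrary. Then $\tau\ge c\lambda s^{1/(3k)}$, and every run satisfying (W1) and (W2) misses.

In the remaining cases, assume that $m_1=\dots=m_s=1$, that (A2) holds, and that $(1-1/K)\lambda\ge\sigma\sqrt{2\log s/n}$. Put $\eta_s=2/\sqrt{\pi\log s}+2/s$.

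(ii) *Plain schemes with given levels.* Let $\lambda_1,\dots,\lambda_k\in[\lambda,\infty]$ be fixed in advance. Then $\tau\ge c\lambda s^{1/(2k)}$, and with probability at least $1-\eta_s$ every plain run with these levels misses.

(iii) *Plain schemes with arbitrary levels.* Here $\tau\ge c\sigma s^{1/(2k)}/\sqrt n$, and with probability at least $1-\eta_s$ every plain run with levels in $[\lambda,\infty]$ misses.

These designs satisfy (A3) with $c_l=1-\delta$ and $c_u=1+\delta$ whenever the remaining blocks do, so $p$ may be much larger than $n$. The nonzero effects in the construction lie within a constant factor of one another. The proof uses optimality conditions only for new covariates among the first $s$. It therefore allows any treatment of previously selected covariates, including nonconvex penalties.

Take $\lambda=\lambda_0$ and fix $k$. The two theorems give the following orders for the smallest effect that can be guaranteed to be selected.

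| Schemes | Necessary | Sufficient |
|---|---|---|
| Plain, levels fixed in advance | $\lambda_0s^{1/(2k)}$ | $\lambda_0s^{1/(2k)}$ |
| Plain, any tuning | $\sigma n^{-1/2}s^{1/(2k)}$ | $\lambda_0s^{1/(2k)}$ |
| All satisfying (W1) and (W2) | $\lambda_0s^{1/(3k)}$ | $\lambda_0s^{1/(3k)}$ |

When $m+\log p=o(s^{1/(3k)})$, Algorithm 2 therefore succeeds on problems where all plain $k$-round schemes above the floor fail simultaneously. The second step of Dai and Ma (2012) gives infinite weight to new covariates, so their method is governed by the case $k=1$. In the worst case it needs $\tau$ of order at least $\sigma\sqrt{s/n}$, for every tuning above the floor.

Solving the bounds of Theorems 1(i) and 2(i) for $k$ gives the number of rounds.

**Corollary 1.** Let $s\ge2$, $c_l\le1-\delta$, $c_u\ge1+\delta$ and $R\ge12/c_l$. Consider the problems satisfying (A1)–(A3) and $\tau\ge R\lambda_0$. Algorithm 1 selects $S$ with probability at least $1-2/p$ on all of them when

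$$k=\Big\lceil\frac{\log s}{2\log(c_lR/6)}\Big\rceil .$$

If $k\le\log s/\{3\log(R/c)\}$, then on the problem of Theorem 2(i) every run satisfying (W1) and (W2) with $\lambda=\lambda_0$ misses.

For effects at a constant multiple of the noise level, order $\log s$ rounds are thus both necessary and sufficient.

## 4. Numerical illustration

A noiseless example explains the two exponents. Take $10{,}000$ orthonormal parametric covariates, and one more that has correlation $-0.006$ with each of them. The eigenvalues of the correlation matrix lie in $[0.4,1.6]$. Let all coefficients equal $\tau>2\lambda$. By the optimality conditions, the Lasso at level $\lambda$ omits the last covariate exactly when

$$|0.64\,\tau-60\lambda|\le\lambda,$$

that is, when $\tau/\lambda$ lies between about $92.2$ and $95.3$. The shrinkage of the other coefficients can thus cancel an effect almost a hundred times the penalty level. The cancellation occurs only in a narrow window. If the signal is multiplied by a uniform variable on $[1/2,1]$, its probability is at most $4/61$, whatever the value of $\tau>4\lambda$.

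More generally, if $\tau=R\lambda$, the shrinkage of $d$ covariates can hide about $d/R^2$ others. To hide something at every position of the window, these must be divided into about $R$ groups, of which only one need be hidden at a time. This leaves $d/R^3$. The Appendix makes this count rigorous in both directions.

## 5. Discussion

Under the SRC, the number of rounds determines how small an effect iterated penalization can find. Consider a parametric model with $\sigma=1$ and effects of size $s^{-1/2}$, so that the total signal is bounded. Up to logarithms, the two-step adaptive Lasso needs $s^2$ observations in the worst case. A plain $k$-round scheme needs $s^{1+1/k}$, and the perturbed scheme needs $s^{1+2/(3k)}$.

The results have limits. The lower bounds concern worst-case designs and the schemes of Section 2.1, and are not computational lower bounds for other methods. Algorithm 2 assumes normal errors with known variance, and its bound loses a factor $\sqrt{k+1}$ when $k$ grows. In the second row of the table, the two bounds differ by the factor $\sqrt{m+\log p}$. Sieve approximation error is not treated. The constants are not optimized, and we make no claim about the gain from perturbation in small samples.

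## Appendix

Throughout, responses, errors and design columns are divided by $\sqrt n$. We write $Z$ for the rescaled design and put $\sigma_n=\sigma/\sqrt n$. The loss in (2) becomes $\frac12\|y-Zb\|^2$. Let $\Pi_D$ be the projection onto the columns of $Z_D$.

If $x$ is a centered normal vector of dimension at most $m$ with covariance at most $v^2I$, Gaussian concentration gives

$$P\{\|x\|>v(\sqrt m+2\sqrt{\log p})\}\le p^{-2}. \tag{3}$$

The first lemma combines standard arguments from Zhang and Huang (2008) and Bickel et al. (2009).

### Lemma 1

Assume (A3). Let $y=Z\beta^*+\eta$ with $\max_j\|Z_j^T\eta\|\le\lambda/2$. Let $T$ contain $D$ and the support of $\beta^*$, with $|T|\le19Cs$. Let $E\subset T$ have size $d\le s$, and suppose that $j\in D$ and $Z_j^T\eta=0$ for all $j\in T\setminus E$. Then $b=\mathrm{GL}(y,D,\lambda)$ is unique, has at most $9Cd$ nonzero blocks outside $T$, and satisfies

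$$\|b-\beta^*\|\le\frac{3\lambda\sqrt d}{2c_l}.$$

**Proof.** Put $\Delta=b-\beta^*$ and $g=Z^T(\eta-Z\Delta)$. The optimality conditions are $g_j=0$ on $D$ and $g_j\in\lambda\partial\|b_j\|$ elsewhere. Since $\|Z\Delta\|^2=\sum_j\langle Z_j^T\eta-g_j,\Delta_j\rangle$,

$$\|Z\Delta\|^2+\frac\lambda2\sum_{j\notin T}\|\Delta_j\|\le\frac{3\lambda}2\sqrt d\,\|\Delta_E\|. \tag{4}$$

If $d=0$, then (4) and (A3) give $\Delta=0$.

Otherwise, order the blocks outside $T$ by decreasing $\|\Delta_j\|$ and divide them into consecutive sets $T_1,T_2,\dots$ of size $\lceil36Cd\rceil$, the last possibly smaller. By (4),

$$\sum_{i\ge2}\|\Delta_{T_i}\|\le(36Cd)^{-1/2}\sum_{j\notin T}\|\Delta_j\|\le\frac{\|\Delta_E\|}{2\sqrt C}.$$

Applying (A3) to $T\cup T_1$ and to each later $T_i$ gives $\|Z\Delta\|\ge\sqrt{c_l}\|\Delta_E\|/2$. Hence $\|Z\Delta\|^2\le9\lambda^2d/c_l$ by (4).

The set $T'=\{j\notin T:\|Z_j^TZ\Delta\|\ge\lambda/2\}$ contains all nonzero blocks of $b$ outside $T$. By (A3), any subset of $T'$ of size at most $60Cs$ has size at most $4c_u\|Z\Delta\|^2/\lambda^2\le36Cd$. Thus $|T'|\le36Cd$, and (A3) applies to $T\cup T'$. It follows that

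$$c_l\|\Delta\|^2\le\|Z\Delta\|^2\le\tfrac32\lambda\sqrt d\,\|\Delta\|.$$

This gives the bound on $\|\Delta\|$. It also gives $\|Z\Delta\|^2\le9\lambda^2d/(4c_l)$, and so $|T'|\le9Cd$. All minimizers have the same fit, hence the same $T'$, and so they coincide by (A3). ∎

The next lemma is the source of the exponent $1/3$. In the spirit of smoothed analysis (Spielman and Teng 2004), it averages over a perturbation of the problem, here the single parameter that scales the signal.

### Lemma 2

Assume (A1) and (A3). Let $|S\cup D|\le19Cs$ and $d=|S\setminus D|$. Let $\xi$ be a fixed vector with $\max_j\|Z_j^T(I-\Pi_D)\xi\|\le\lambda/2$. For $u\in[1/2,1]$, put $b(u)=\mathrm{GL}(uZ\beta^0+\xi,D,\lambda)$, and let $d(u)$ be the number of $j\in S\setminus D$ with $b_j(u)=0$. Then $b(u)$ has at most $9Cd$ nonzero blocks outside $S\cup D$, and

$$d(u)\le9d\Big(\frac{\lambda}{c_l\tau}\Big)^2,\qquad 2\int_{1/2}^1d(u)\,du\le36d\Big(\frac{\lambda}{c_l\tau}\Big)^3.$$

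**Proof.** Write $\Pi_D\xi=Z\beta'$ with $\beta'$ supported on $D$, and put $\Delta(u)=b(u)-u\beta^0-\beta'$. Apply Lemma 1 with $T=S\cup D$ and $E=S\setminus D$. It gives the bound on the number of nonzero blocks, and

$$\|\Delta(u)\|^2\le\frac{9\lambda^2d}{4c_l^2}. \tag{5}$$

Every $j$ counted by $d(u)$ has $\|\Delta_j(u)\|\ge\tau/2$. This proves the pointwise bound on $d(u)$.

Let $g(u)=Z^T\{(I-\Pi_D)\xi-Z\Delta(u)\}$, which is a subgradient of the penalty at $b(u)$. Define

$$\Phi(u)=\langle g(u),\beta^0\rangle=\sum_{j\in E}\langle g_j(u),\beta_j^0\rangle.$$

Monotonicity of the subdifferential gives $\langle g(u)-g(u'),b(u)-b(u')\rangle\ge0$. The vector $\Delta(u)-\Delta(u')$ has at most $37Cs$ nonzero blocks. Therefore

$$c_l\|\Delta(u)-\Delta(u')\|^2\le\|Z\Delta(u)-Z\Delta(u')\|^2\le(u-u')\{\Phi(u)-\Phi(u')\}. \tag{6}$$

Also $|\Phi(u)-\Phi(u')|\le\|Z\beta^0\|\,\|Z\Delta(u)-Z\Delta(u')\|$. With (6), this shows that $\Delta$ and $\Phi$ are Lipschitz, and that their derivatives satisfy $c_l\|\dot\Delta\|^2\le\dot\Phi$ almost everywhere.

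The derivative of a Lipschitz function vanishes almost everywhere on its zero set. For $j\in E$, we thus have $\dot\Delta_j(u)=-\beta_j^0$ for almost every $u$ with $b_j(u)=0$. Hence

$$c_l\tau^2\int_{1/2}^1d(u)\,du\le\Phi(1)-\Phi(1/2)\le\sum_{j\in E}\{\lambda\|\beta_j^0\|-\langle g_j(1/2),\beta_j^0\rangle\}. \tag{7}$$

For $x\neq0$ and $g\in\lambda\partial\|x+z\|$,

$$\lambda\|x\|-\langle g,x\rangle\le2\lambda\|z\|^2/\|x\|.$$

This is immediate if $\|z\|\ge\|x\|$. Otherwise the angle $\varphi$ between $x$ and $x+z$ is acute, and $1-\cos\varphi\le\sin^2\varphi\le\|z\|^2/\|x\|^2$.

Take $x=\beta_j^0/2$ and $z=\Delta_j(1/2)$. By (5), the right side of (7) is at most $8\lambda\|\Delta(1/2)\|^2/\tau\le18\lambda^3d/(c_l^2\tau)$. The integral bound follows. ∎

### Proof of Theorem 1

(i) Let $\beta^*$ be the least squares estimate on $S$, and let $\eta$ be its residual. Note that $c_l\le1$. By (3), with probability at least $1-2/p$,

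$$\max_j\|Z_j^T\eta\|\le\lambda_0/4,\qquad\max_j\|\beta_j^*-\beta_j^0\|\le\lambda_0/(4c_l).$$

Since $\tau\ge3\vartheta$, we then have $\|\beta_j^*\|\ge2\vartheta$ on $S$.

Let $d_t=|S\triangle D_t|$. Every $j\in S\triangle D_t$ has $\|\hat\beta_j^t-\beta_j^*\|\ge\vartheta$. Lemma 1, with $T=S\cup D_{t-1}$ and $E=S\triangle D_{t-1}$, gives inductively

$$d_t\le\tfrac9{16}s^{-1/k}d_{t-1}.$$

As $d_0\le s$, we obtain $d_k<1$, so $D_k=S$.

(ii) Put $\xi_t=U_t(\boldsymbol\varepsilon+\mathbf W_t)/\sqrt n$. Given $U_1,\dots,U_k$, the vectors $\xi_0,\dots,\xi_k$ are independent $N(0,(k+1)\sigma_n^2I)$. This law does not involve the $U_t$, so all the $\xi_t$ and $U_t$ are independent. By homogeneity,

$$U_t\hat\beta^t=\mathrm{GL}(U_tZ\beta^0+\xi_t,D_{t-1},\bar\lambda).$$

The set $D_{t-1}$ is independent of $(U_t,\xi_t)$. By (3), the event

$$\Omega_t=\{\max_j\|Z_j^T(I-\Pi_{D_{t-1}})\xi_t\|\le\bar\lambda/2\}$$

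has probability at least $1-1/p$. It does not depend on $U_t$.

Let $I_t$ be the indicator of $\Omega_1\cap\dots\cap\Omega_t$, with $I_0=1$, and let $d_t=|S\setminus D_t|$. When $I_t=1$, induction with Lemma 2 and $\tau\ge5\bar\lambda/c_l$ gives

$$d_t\le d_{t-1}/2,\qquad|S\cup D_t|\le s+9C\sum_{i<t}d_i\le19Cs.$$

Integrating over $U_t$ first and using Lemma 2 again,

$$E(d_tI_t)\le36\Big(\frac{\bar\lambda}{c_l\tau}\Big)^3E(d_{t-1}I_{t-1}).$$

Therefore $P(d_k\ge1,\ I_k=1)\le s\{4\bar\lambda/(c_l\tau)\}^{3k}$.

If $d_k=0$ and $I_k=1$, then $S\subset D_k$ and (A3) applies to $D_k$. The noise $\xi_0$ is independent of everything used so far. By (3), with conditional probability at least $1-1/p$, every block of the final estimate has error at most $\bar\lambda/(4c_l)$. Step 4 then returns $S$. ∎

### Proof of Theorem 2

We arrange the covariates in a tree of depth $k$ and show that each round leaves a whole subtree of the next level unselected. Revealing one level per step is the pattern of the chain constructions in optimization (Nemirovski and Yudin 1983). The difficulty here is that every step is a global minimization, with arbitrary weights on the part already revealed.

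Put $Q=2K^2$ and $a=6Q$. Choose an integer $L\ge32K^2$ with

$$\{(1+5L^{-1/2})/(1-5L^{-1/2})\}^2\le1+\delta,$$

and put $C_1=26a^2L^3$. Let $\nu=3$ in case (i) and $\nu=2$ otherwise. Let $\theta=\lambda/(2K)$ in cases (i) and (ii), and $\theta=\sigma_n/(2K)$ in case (iii). In all cases $\theta\le\lambda/(2K)$. Set

$$B=\big\lfloor\{s^{1/k}/(2C_1)\}^{1/\nu}\big\rfloor,\qquad\gamma=B\theta.$$

If $B=0$, take an orthonormal design with a single effect of norm $\theta$. It is never selected when (W2) holds. In cases (ii) and (iii), (W2) holds with probability at least $1-\eta_s$ by the normal tail bound. Since $s^{1/k}<2C_1$, the theorem follows for small $c$. From now on, $B\ge1$.

**Step 1. The design.** Each covariate $j$ has its own vector $e_j$, and these vectors are orthonormal. Write $\bar e_U$ for the average of the $e_j$ over a set $U$.

A *module* of height $0$ is a single covariate, which is also its *gate*. A module of height $h\ge1$ contains several disjoint modules of height $h-1$, called its *children*. If their gates have size $g$, the module also contains:

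- a set $A$ of size $26L^2B^\nu g$, divided into halves $A^+$ and $A^-$;
- its own gate $G$, of size $La^2|A|=C_1B^\nu g$;
- in case (iii), two sets $F^+$ and $F^-$, each of size $4LB^2g$.

For $j\in A$, define the column $X_j=e_j-a\bar e_G$, and let $\kappa$ be the common norm of these columns. Put

$$M=\bar e_A-a\bar e_G,\qquad H=(\bar e_{A^+}-\bar e_{A^-})/2.$$

Thus $M\pm H$ is the average of the columns in $A^\pm$.

The columns in the gate of a child are $X_j=e_j+P$, where the vector $P$ depends on the child. There is always one *direct* child, with $P=-\bar e_G$. The other children are as follows.

- *Case (i).* There is one child for each multiple $\phi$ of $1/(2Q)$ in $[-B,B]$, with $P=\phi M-BH$. There are at most $5QB$ of them.
- *Case (ii).* There are two children, with $P=\phi M-BH$ and $\phi=\pm\gamma/(\kappa\lambda_{k-h+1})$. Note that $|\phi|\le B$.
- *Case (iii).* There are two children, with $P=\pm\psi\bar e_{F^\pm}-\chi H$. The numbers $\psi,\chi\in[0,2B]$ are fixed in Step 2. For $j\in F^\pm$, put $X_j=e_j+\alpha M$ with $\alpha=(1-1/|A|)^{-1/2}$. Since $\kappa^2=\|M\|^2+1-1/|A|$, these columns have norm $\alpha\kappa$.

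The whole construction is one module of height $k$, with $X_j=e_j$ on its gate. By induction, a module has at most twice as many covariates as its gate. The total is therefore at most $2(C_1B^\nu)^k\le s$.

Within a module, let $J_0$ be the union of the children other than the direct one and, in case (iii), the sets $F^\pm$. For $j\in J_0$, the component of $X_j$ orthogonal to $\{e_i:i\in J_0\}$ has the form $\pi_jM+\rho_jH$. The quantity $(\|\pi\|+\|\rho\|)^2$ is at most $20QB^3g$, $8B^2g$ and $25LB^2g$ in the three cases. Hence

$$(\|\pi\|+\|\rho\|)^2\le|A|/L. \tag{8}$$

Regard $X$ as a square matrix in the basis $(e_j)$. Each module of positive height contributes one block to $X-I$. Its rows are $G\cup A\cup F^\pm$, and its columns are $A\cup F^\pm$ and the gates of the children. Different modules use disjoint rows and disjoint columns. Since $\|M\|,\|H\|\le2|A|^{-1/2}$, the norm of a block is at most

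$$a\sqrt{|A|/|G|}+\sqrt{g/|G|}+\frac{2(\|\pi\|+\|\rho\|)}{\sqrt{|A|}}+\psi\sqrt{g/|F^+|},$$

where the last term occurs only in case (iii). It follows that

$$\|X-I\|\le5L^{-1/2}\le1/2. \tag{9}$$

Also $1\le\|X_j\|\le2$. Let the first column of $Z_j$ be $X_j/\|X_j\|$. Choose all other columns of the first $s$ blocks orthonormal and orthogonal to the $e_j$, and give them coefficient zero. By (9) and the choice of $L$, the Gram matrix has eigenvalues in $[1-\delta,1+\delta]$.

**Step 2. The coefficients.** We define coefficients $\beta_j$ for the columns $X_j$. The corresponding entries of $\beta^0$ are $\|X_j\|\beta_j$.

On a gate of height $h$, put $\beta_j=\gamma_h$, where

$$\gamma_0=\gamma,\qquad\gamma_h=\gamma+\frac{a^2\gamma|A|+\gamma_{h-1}g}{|G|}\in[\gamma,2\gamma].$$

Put $\beta_j=0$ on $F^\pm$.

In case (iii), let $\zeta=\psi\gamma_{h-1}g/|F^+|$, which is at most $\theta/L$ for $\psi\le2B$. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and let $N$ be standard normal. Choose $\psi\in[0,2B]$ so that

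$$\psi\,E(\zeta+\sigma_nN)_-=\gamma. \tag{10}$$

This is possible by continuity. The left side vanishes at $\psi=0$, and at $\psi=2B$ it is at least $2B(\sigma_n/\sqrt{2\pi}-\theta/L)>B\theta$. Then put $\chi=(\gamma+\psi\zeta)/\theta\le2B$.

Finally, for $j\in A^\pm$, put

$$\beta_j=a\gamma\pm\theta-\frac1{|A|}\sum_{i\in J_0}(\pi_i\pm\rho_i)\beta_i.$$

Only the gates of the children contribute to the last term, which is at most $20QB^2\gamma g/|A|\le\gamma$ in absolute value. So every nonzero $\beta_j$ lies in $[\gamma,(a+2)\gamma]$, and

$$\tau\ge\gamma\ge\frac{\theta s^{1/(\nu k)}}{2\sqrt{2C_1}}.$$

This is the required bound on $\tau$ in all three cases.

Let $\mu=\sum_j\beta_jX_j$. By the definitions, $\langle e_j,\mu\rangle$ equals $\gamma$ on every gate, $a\gamma\pm\theta$ on $A^\pm$, and $\pm\zeta$ on $F^\pm$. Hence $\langle M,\mu\rangle=0$, $\langle H,\mu\rangle=\theta$, and $\langle P,\mu\rangle=-\gamma$ for every child. Therefore

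$$|\langle X_j,\mu\rangle|\le\theta\quad\text{for every }j\text{ outside the top gate}. \tag{11}$$

**Step 3. The noise in cases (ii) and (iii).** Let $\xi$ be the rescaled error vector and $\xi_j=\langle e_j,\xi\rangle$. With probability at least $1-2/\sqrt{\pi\log s}$, all the $|\xi_j|$ and $|\langle X_j,\xi\rangle|/\|X_j\|$ are at most $\sigma_n\sqrt{2\log s}\le(1-1/K)\lambda$.

To each child other than a direct one, attach a variable $V$. In case (ii), $V=\langle P,\xi\rangle$. In case (iii), for the child with sign $\omega$,

$$V=\gamma-\frac{\psi}{|F^\omega|}\sum_{j\in F^\omega}(\zeta+\omega\xi_j)_-.$$

Each $V$ is an $L^{-1/2}$-Lipschitz function of $\xi$. It has mean zero, by (10) in case (iii). Gaussian concentration gives $P\{|V|>\lambda/(2K)\}\le2s^{-2}$, and there are at most $s$ such variables.

In cases (ii) and (iii) we work on the event that all these bounds hold. It has probability at least $1-\eta_s$ and does not depend on the run.

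**Step 4. Optimality conditions.** Fix a round $t$ with $\lambda_t<\infty$, and put $\ell=\lambda_t/K\ge2\theta$. Write its response as $y=\mu+\xi$. Let $b_j$ be the first coordinate of $\hat\beta_j^t$ divided by $\|X_j\|$, and put $v=\sum_jb_jX_j$ and $r=y-v$.

We claim that each new covariate $j$ of the construction is selected exactly when $b_j\ne0$, and that there is a number $w_j$ with

$$\langle X_j,r\rangle\in w_j\partial|b_j|,\qquad|\langle X_j,\xi\rangle|+\ell\le w_j\le Q\ell. \tag{12}$$

If $m_j=1$, take $w_j=\|X_j\|w_j^t$ and use (W1) with (W2) or Step 3.

If $m_j>1$, write $w=w_j^t$ and $Z_j^T\xi=(z,z')$, where $z$ is the first coordinate. Then $z^2+\|z'\|^2\le(w-\ell)^2$. Let $b'$ consist of the remaining coordinates of $\hat\beta_j^t$. The corresponding coordinates of the subgradient are $g'=z'-b'$. Either $b'=0$ or $g'$ is a positive multiple of $b'$, so $\|g'\|\le\|z'\|$. The first coordinate satisfies the scalar optimality condition with weight $\tilde w=(w^2-\|g'\|^2)^{1/2}$, and

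$$\tilde w^2\ge z^2+2\ell(w-\ell)+\ell^2\ge(|z|+\ell)^2.$$

Since $\tilde w>0$, a nonzero block has a nonzero first coordinate. Taking $w_j=\|X_j\|\tilde w$ proves the claim.

By (11) and (12), every new $j$ outside the top gate satisfies

$$|\langle X_j,y\rangle|\le w_j-\ell/2,\qquad|\langle X_j,v\rangle|\le2Q\ell. \tag{13}$$

Call a set $J$ *closed* if the columns outside $J$ are orthogonal to $\{e_j:j\in J\}$. Every child is closed. So is $J_0$, and so is the union of $F^\omega$ with the child of sign $\omega$.

For closed $J$ and $j\in J$, let $X_j^J$ be the projection of $X_j$ onto the span of $\{e_i:i\in J\}$. Let $X^J$ be the matrix with these columns, and put $u_j=\langle X_j-X_j^J,v\rangle$. Then

$$\langle X_j,v\rangle=\langle X_j^J,X^Jb_J\rangle+u_j.$$

Suppose that $J$ consists of new covariates outside the top gate. Multiplying the inclusion in (12) by $b_j$, summing over $J$ and using (13) gives

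$$\|X^Jb_J\|^2\le\sum_{j\in J}(|u_j|-\ell/2)|b_j|.$$

By (9), the left side is at least $\|b_J\|^2/4$. Consequently,

$$\|b_J\|\le4\|u\|,\qquad\text{and}\qquad b_J=0\ \text{ if }\max_{j\in J}|u_j|\le\ell/2. \tag{14}$$

When $J$ is a child, $u_j=\langle P,v\rangle$ on its gate and $u_j=0$ elsewhere.

**Step 5. One child survives each round.** Suppose that all covariates of a module of height $h=k-t+1$ are new in round $t$. We show that the estimate vanishes on one of its children. This is clear if $\lambda_t=\infty$, so let $\lambda_t<\infty$.

If $|\langle\bar e_G,v\rangle|\le\ell/2$, then $b$ vanishes on the direct child by (14). Suppose instead that $|\langle\bar e_G,v\rangle|>\ell/2$, and let $\omega$ be its sign. For $j\in A^\pm$,

$$b_j=a\langle\bar e_G,v\rangle+\langle X_j,v\rangle-\frac1{|A|}\sum_{i\in J_0}(\pi_i\pm\rho_i)b_i. \tag{15}$$

By (13), both $|\langle M,v\rangle|$ and $|\langle H,v\rangle|$ are at most $2Q\ell$. So (14) gives $\|b_{J_0}\|\le8Q\ell(\|\pi\|+\|\rho\|)$. By (8), the last term of (15) is at most $8Q\ell/L\le Q\ell$ in absolute value. The middle term is at most $2Q\ell$ in absolute value, while the first exceeds $3Q\ell$. Every $b_j$ with $j\in A$ therefore has sign $\omega$, and

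$$\langle X_j,r\rangle=\omega w_j\quad\text{for all }j\in A. \tag{16}$$

*Case (i).* By (13) and (16), $\langle X_j,v\rangle=\langle X_j,y\rangle-\omega w_j$ has sign $-\omega$ throughout $A$. The two averages $\langle M\pm H,v\rangle$ thus have the same sign, so $|\langle H,v\rangle|<|\langle M,v\rangle|$. Hence $B\langle H,v\rangle/\langle M,v\rangle$ lies in $[-B,B]$, and some child has $\phi$ within $1/(4Q)$ of it. For that child,

$$|\langle P,v\rangle|\le\frac{|\langle M,v\rangle|}{4Q}\le\frac\ell2.$$

By (14), $b$ vanishes on it.

*Case (ii).* Now $w_j=\kappa\lambda_t$ on $A$, so (16) gives

$$\langle M,r\rangle=\omega\kappa\lambda_t,\qquad\langle H,r\rangle=0. \tag{17}$$

For the child with $\phi=-\omega\gamma/(\kappa\lambda_t)$, we get $\langle P,r\rangle=-\gamma=\langle P,\mu\rangle$. Hence $\langle P,v\rangle=\langle P,\xi\rangle=V$. Since $|V|\le\ell/2$, $b$ vanishes on this child by (14).

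*Case (iii).* Again (17) holds. Let $J$ be the union of $F^\omega$ and the child with sign $\omega$. For $j\in F^\omega$ we have $\alpha\langle M,r\rangle=\omega\alpha\kappa\lambda_t=\omega w_j$. So the conditions (12) on $J$ read

$$\langle X_j^J,y-X^Jb_J\rangle+\omega w_j1\{j\in F^\omega\}\in w_j\partial|b_j|. \tag{18}$$

These are the optimality conditions of a strictly convex problem in $b_J$, so they have only one solution. We check that it is

$$b_j=\omega(\zeta+\omega\xi_j)_+\ \text{ on }F^\omega,\qquad b_j=0\ \text{ on the child}.$$

- For $j\in F^\omega$, the left side of (18) is $\omega\{w_j-(\zeta+\omega\xi_j)_-\}$. It equals $\omega w_j$ when $b_j\ne0$. It always lies in $[-w_j,w_j]$, because $(\zeta+\omega\xi_j)_-\le|\xi_j|\le w_j$.
- For $j$ in the gate of the child, the left side is $\xi_j+V$. By Step 3, its absolute value is at most $\lambda\le w_j$.
- For every other $j$ in the child, the left side is $\langle X_j,y\rangle$, and (13) applies.

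Thus $b$ vanishes on this child, whatever the value of $\lambda_t$.

Before round $1$, the whole module of height $k$ is new. By Step 5 and induction, after round $t$ some module of height $k-t$ contains no covariate that has ever been selected. For $t=k$, this module is a single covariate with nonzero coefficient. The run therefore misses. ∎
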